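# Admissibility and recurrence in covariance estimation, with application to the commutator subgroup of lower triangular matrices

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62C15; secondary 62H12, 62C10, 60B15

*Keywords:* Admissibility; Commutator subgroup; Covariance matrix; Recurrence; Reference prior; Stein's loss; Wishart distribution

**Abstract.** We study estimation of a $p\times p$ normal covariance matrix under the Stein loss, based on a Wishart matrix with $n\ge p$ degrees of freedom. An estimator with bounded risk is shown to be admissible if and only if it is generalized Bayes and its marginal density defines a recurrent diffusion on the positive definite cone. We also determine which symmetries an admissible estimator can have, with no assumption on its risk. If it is invariant under a closed, compactly generated matrix group, then the group has at most quadratic volume growth. For $n\ge6$, every such group admits an admissible invariant estimator. In particular, all estimators invariant under the commutator subgroup of lower triangular matrices are inadmissible when $p\ge3$. As a further application, the Yang–Berger reference prior estimator is admissible exactly when $p\le2$.

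## 1. Introduction

Suppose that $S$ has the Wishart distribution $W_p(n,\Sigma)$, where $n\ge p$ and $\Sigma$ is an unknown element of the cone $\mathcal P$ of positive definite matrices. Write $\Theta=\Sigma^{-1}$. An estimator is a measurable map $\delta:\mathcal P\to\mathcal P$, and its risk $R(\delta,\Sigma)$ is the expectation of the Stein loss

$$L(\delta,\Sigma)=\operatorname{tr}\Theta\delta-\log|\Theta\delta|-p. \tag{1.1}$$

Put $h\cdot S=hSh^t$. We call $\delta$ invariant under a group $H\subset GL(p,\mathbb R)$ if $\delta(h\cdot S)=h\cdot\delta(S)$ for all $h\in H$. Admissibility always refers to the class of all estimators.

James and Stein [13] found a minimax estimator $\delta^{JS}$ that is invariant under the group $\mathcal T^+$ of lower triangular matrices with positive diagonal. A least favorable sequence of priors is given in [21]. For $p\ge2$ this estimator is inadmissible, and orthogonally invariant improvements appear in [19,7]. Tsukuma [20] obtained improvements of another kind by requiring invariance only under the commutator subgroup $\mathcal T^{(1)}$, which consists of the unit lower triangular matrices. His construction raises the question of how much invariance must be given up before an estimator can be admissible.

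Answering it requires a criterion for admissibility. For a normal mean, Brown [5] characterized the admissible estimators with bounded risk by recurrence of a diffusion. Johnstone [14] proved a Poisson analogue, Brown [6] gave general heuristics, and Eaton [8] gave a sufficient condition in terms of Markov chains. To our knowledge, no characterization has been proved for the Wishart problem with $p\ge2$. The classical break between dimensions two and three [13,4] concerns the best invariant estimator under a transitive group. Here the group need not be transitive, and its invariant estimators may form an infinite-dimensional class.

Section 2 proves estimates for Wishart marginal densities and derives a necessary condition for admissibility. Section 3 establishes the analogue of Brown's theorem for all $n\ge p$. It applies to estimators with bounded risk, and hence to all minimax estimators. Section 4 treats closed, compactly generated groups. At most quadratic growth is necessary for an admissible invariant estimator to exist, and it is sufficient when $n\ge6$. We also show that for $p\ge2$ no $\mathcal T^{(1)}$-invariant estimator is both admissible and minimax. Section 5 finds the admissibility threshold in a family of priors containing that of Yang and Berger [22]. Section 6 lists open problems.

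## 2. Marginal densities and a necessary condition for admissibility

Matrix inequalities are in the Loewner order, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line.

Define the symmetric matrix $\partial f$ by $df=\operatorname{tr}(\partial f\,dS)$, and put

$$\nabla f=S^{1/2}(\partial f)S^{1/2},\qquad d\nu=|S|^{-(p+1)/2}dS.$$

Both $\nu$ and the norm $\|\nabla f\|$ are invariant under the maps $S\mapsto h\cdot S$. If $S=O\operatorname{diag}(e^{y_i})O^t$ with $O$ orthogonal and $y=y(S)$ in decreasing order, then

$$d\nu=c\prod_{i<j}\sinh\{(y_i-y_j)/2\}\,dy\,dO. \tag{2.1}$$

The density of $S$ with respect to $\nu$ is $k(S,\Theta)=c_{n,p}|\Theta S|^{n/2}e^{-\operatorname{tr}\Theta S/2}$. A *prior* is a nonzero measure $\pi$ on $\mathcal P$ whose marginal $m_\pi(S)=\int k(S,\Theta)\,d\pi$ is everywhere finite. Its generalized Bayes estimator is $\delta_\pi=E_\pi[\Theta\mid S]^{-1}$. If $\pi$ is finite and $\int R(\delta,\Sigma)\,d\pi<\infty$, the excess Bayes risk of $\delta$ is

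$$\Delta(\pi)=\int\{R(\delta,\Sigma)-R(\delta_\pi,\Sigma)\}\,d\pi=\int L(\delta,\delta_\pi)\,m_\pi\,d\nu. \tag{2.2}$$

Limits of priors may charge singular matrices. We therefore consider *extended marginals*

$$m(S)=|S|^{n/2}e^{\psi(S)},\qquad e^{\psi(S)}=\int e^{-\operatorname{tr}\Theta S/2}\,\tau(d\Theta).$$

Here $\tau$ is a nonzero measure on the closure of $\mathcal P$, the integral is finite on $\mathcal P$, and $\eta=-2\partial\psi$ is positive definite. The function $\psi$ is smooth and convex, and both $e^\psi$ and $e^\psi\eta$ are nonincreasing in $S$. Put

$$\delta_m=\eta^{-1},\qquad B=S^{1/2}\eta S^{1/2}=nI-2\nabla\log m.$$

For $m=m_\pi$ we have $\delta_m=\delta_\pi$. Given $K\ge1$, call $S$ *$K$-regular* for $m$ if $K^{-1}I\le B(S)\le KI$.

**Lemma 2.1.** *For each $K\ge1$ there are $K'\ge K$ and $c>0$, depending only on $K,n,p$, with the following property. If $S$ is not $K'$-regular for an extended marginal $m$, then at least one of the sets*

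$$\mathcal O_-(S)=\{S':S/4<S'<S/2\},\qquad \mathcal O_+(S)=\{S':2S<S'<3S\}$$

*contains no $K$-regular point and satisfies $m\ge c\,m(S)$ throughout.*

**Proof.** By invariance, take $S=I$. Monotonicity gives $m\ge4^{-np/2}m(I)$ on $\mathcal O_-$. We may therefore suppose that some $S_0\in\mathcal O_-$ is $K$-regular, so that $\eta(S_0)\le4KI$.

Convexity gives $\operatorname{tr}\{\eta(S_0)-\eta(I)\}(I-S_0)\ge0$, and hence $\operatorname{tr}\eta(I)\le8Kp$. Convexity then gives $\psi\ge\psi(I)-8Kp$ on $\mathcal O_+$, which is the required bound for $m$. If some $S_1\in\mathcal O_+$ were $K$-regular, then

$$\eta(I)\ge e^{\psi(S_1)-\psi(I)}\eta(S_1)\ge(3K)^{-1}e^{-8Kp}I.$$

Thus $I$ would be $K'$-regular with $K'=8Kp\,e^{8Kp}$. □

**Lemma 2.2.** *The estimator $\delta_m$ has bounded risk if and only if, for some $K$, every point is $K$-regular.*

**Proof.** If $S/K\le\delta_m\le KS$, the risk is clearly bounded. Conversely, suppose that $\Sigma$ is not $K'$-regular. On one of the sets $\mathcal O_\pm(\Sigma)$, the matrix $\Sigma^{-1}\delta_m$ always has an eigenvalue outside $[3/K,K/4]$. Under $W_p(n,\Sigma)$ these sets have positive probabilities that do not depend on $\Sigma$. So $R(\delta_m,\Sigma)$ exceeds a quantity that tends to infinity with $K$. □

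The loss in (2.2) is unbounded when the posterior mean of $\Theta$ is nearly singular. The next lemma controls this uniformly over all priors. Let $b(S)$ be the smallest eigenvalue of $B(S)$, and let $\mathcal N_K$ be the set of points that are not $K$-regular.

**Lemma 2.3.** *There is $C=C(K,n,p)$ such that every extended marginal satisfies*

$$\int\log_+\frac1{K'b}\;m\,d\nu\le C\int_{\mathcal N_K}m\,d\nu.$$

**Proof.** Let $t\ge1$ and $b(S)<1/(K't)$. Choose $v$ with $v^tS^{-1}v=1$ and $v^t\eta(S)v=b(S)$, and set $S_*=S+(t-1)vv^t$. Then $|S_*|=t|S|$ and $v^tS_*^{-1}v=1/t$. Convexity along the segment from $S$ to $S_*$ gives

$$v^t\eta(S_*)v\le b(S),\qquad \psi(S_*)\ge\psi(S)-1/2.$$

Hence $S_*$ is not $K'$-regular, and Lemma 2.1 yields

$$m(S)\le Ct^{-n/2}m(S_*)\le Ct^{-n/2}\int_{\mathcal N_K\cap\{S_*/4<S'<3S_*\}}m(S')\,d\nu(S').$$

In the last integral, the ordered eigenvalues of $S^{-1}S'$ are within a factor $4$ of $(t,1,\dots,1)$. For fixed $S'$, the set of such $S$ has measure at most $Ct^{(p-1)/2}$, by (2.1). Fubini's theorem gives

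$$\int_{\{b<1/(K't)\}}m\,d\nu\le Ct^{-(n-p+1)/2}\int_{\mathcal N_K}m\,d\nu.$$

Integrate against $dt/t$ over $[1,\infty)$, using $n\ge p$. □

The following is a form of the necessary condition of Stein [18] and Farrell [9]. We prove it because the risk may be infinite at some points.

**Lemma 2.4.** *Let $\delta$ be admissible. There are a point $\Sigma_0$ and finitely supported priors $\pi_j$, carried by $\mathcal F=\{\Sigma:R(\delta,\Sigma)<\infty\}$, such that $\pi_j\{\Sigma_0\}=1$ and $\Delta(\pi_j)\to0$.*

**Proof.** The set $\mathcal F$ is nonempty, since otherwise $S/n$ dominates $\delta$. Choose $\Sigma_0,\Sigma_1,\dots$ in $\mathcal F$ so that the pairs $(\Sigma_i,R(\delta,\Sigma_i))$ are dense in the graph of the risk over $\mathcal F$. Suppose that $\Delta(\pi)\ge\varepsilon>0$ for all priors of the stated kind.

Consider the convex set of functions on $\{\Sigma_0,\dots,\Sigma_j\}$ that majorize $R(\delta',\cdot)-R(\delta,\cdot)$ for some $\delta'$. It contains $0$. Its closure contains $-\varepsilon1_{\{\Sigma_0\}}$, because otherwise a strictly separating functional would give a prior with unit mass at $\Sigma_0$ and $\Delta<\varepsilon$. Hence there are estimators $\delta_j$ with

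$$\limsup_jR(\delta_j,\Sigma_i)\le R(\delta,\Sigma_i)-\varepsilon1_{\{i=0\}}\quad\text{for all }i.$$

They are bounded in $L^1$ under $\Sigma_0$. By Komlós' theorem [15], the Cesàro means of a subsequence converge almost everywhere to some $\delta'$. Set the loss equal to $\infty$ at singular estimates. Convexity and Fatou's lemma show that $\delta'$ obeys the same risk bounds, and so it is positive definite almost everywhere. Its risk is lower semicontinuous, so $R(\delta',\cdot)\le R(\delta,\cdot)$ on all of $\mathcal F$. Thus $\delta'$ dominates $\delta$, a contradiction. □

**Proposition 2.5.** *Let $\delta$ be admissible. Then $\delta=\delta_m$ almost everywhere for an extended marginal $m$. Moreover, there are smooth functions $F_j\in L^2(m\nu)$, tending to $1$ locally uniformly, such that for every $K$*

$$\int_{\mathcal R_K}\|\nabla F_j\|^2m\,d\nu\to0,\qquad \mathcal R_K=\{S:\ S\text{ and }S/2\text{ are }K\text{-regular for }m\}.$$

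**Proof.** The first assertion follows by the usual limiting argument for exponential families; compare [2]. Attach the subscript $j$ to the quantities belonging to $\pi_j$. Since $m_j\ge k(\cdot,\Sigma_0^{-1})$, formula (2.2) gives $\eta_j\to\delta^{-1}$ almost everywhere along a subsequence. The same lower bound lets us rescale $\pi_j$ so that $m_j(I)=1$ while keeping $\Delta(\pi_j)\to0$.

Given $S$, choose a point of convergence below both $S$ and $I$. Monotonicity and convexity at that point show that $\psi_j(S)=\psi_j(S)-\psi_j(I)$ is bounded in $j$. Hence a subsequence of the $\tau_j$ has a vague limit $\tau$. The bound at $S/2$ makes the measures $(1+\operatorname{tr}\Theta)e^{-\operatorname{tr}\Theta S/2}\tau_j(d\Theta)$ tight. So $\psi_j\to\psi$ and $\eta_j\to\eta$ pointwise, and the first convergence is locally uniform by convexity. The null space of $\eta(S)$ does not depend on $S$, and $\eta=\delta^{-1}$ almost everywhere. Thus $\eta>0$.

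Put $F_j=(m_j/m)^{1/2}$ and $e_j=m_jL(\delta_m,\delta_{\pi_j})$. Then $F_j\in L^2(m\nu)$, $\int e_j\,d\nu\to0$, and

$$16\|\nabla F_j\|^2m=m_j\|B_j-B\|^2.$$

Let $S\in\mathcal R_K$ and $\beta=\operatorname{tr}B_j(S)$. Convexity along the ray through $S$ gives

$$m_j(S/2)\ge2^{-np/2}e^{\beta/4}m_j(S),\qquad\operatorname{tr}B_j(S/2)\ge\beta/2.$$

If $\beta$ exceeds a large constant $\beta_0(K)$, then $L(\delta_m,\delta_{\pi_j})\ge1$ at $S/2$. In that case $m_j\|B_j-B\|^2\le C\beta^2m_j\le Ce_j(S/2)$ at $S$. If $\beta\le\beta_0$, then $L(\delta_m,\delta_{\pi_j})\ge c\|B_j-B\|^2$ at $S$. In both cases

$$\|\nabla F_j(S)\|^2m(S)\le C\{e_j(S)+e_j(S/2)\}.$$

Integration completes the proof. □

## 3. Admissibility and recurrence

Write $\mathcal E_m(f)=\int\|\nabla f\|^2m\,d\nu$. We call $m$ *recurrent* if there are locally Lipschitz $f_j\in L^2(m\nu)$ with $f_j\to1$ locally uniformly and $\mathcal E_m(f_j)\to0$.

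The cutoffs $\theta_r=\min\{1,(2-\|y(S)\|/r)_+\}$ have compact support and satisfy $\|\nabla\theta_r\|\le1/r$. So the $f_j$ may be taken compactly supported, with values in $[0,1]$. The definition is therefore the standard criterion for recurrence of the diffusion with Dirichlet form $\mathcal E_m$; see [10].

We need a Poincaré inequality for the Wishart law in the invariant metric. Its proof uses the Lyapunov method of [1].

**Lemma 3.1.** *There is $C=C(n,p)$ such that, for all $\Sigma$ and all compactly supported Lipschitz $f$,*

$$E_\Sigma\big[(f-E_\Sigma f)^2(1+\operatorname{tr}\Theta S)\big]\le C\,E_\Sigma\|\nabla f\|^2.$$

**Proof.** Take $\Sigma=I$. Let $\varepsilon=1/(16np)$ and $X=\varepsilon S(S+\varepsilon I)^{-1}-\varepsilon S$. Denote the eigenvalues of $S$ by $l_i$, and put $x_i=\varepsilon/(l_i+\varepsilon)$. The derivative of $S\mapsto X$ has eigenvalues $x_ix_j-\varepsilon$ for $i\le j$. Integration by parts gives

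$$E[f^2V]=-2E[f\operatorname{tr}X\partial f]\le2\sqrt p\,E\big[|f|\,\|\nabla f\|\big],$$

where

$$\begin{aligned}V&=\sum_{i\le j}x_ix_j+\frac{n-p-1}2\sum_ix_i-\frac12\sum_il_ix_i+\frac\varepsilon2(\operatorname{tr}S-np)\\&\ge\Big(\max_ix_i-\frac12\Big)\sum_ix_i-\frac1{16}+\frac\varepsilon2\operatorname{tr}S.\end{aligned}$$

If $\min l_i\le\varepsilon/3$, the first term of the last line is at least $3/16$. Hence $V\ge c(1+\operatorname{tr}S)-C1_D$ for a compact convex body $D\subset\mathcal P$, and

$$E[f^2(1+\operatorname{tr}S)]\le CE\|\nabla f\|^2+CE[f^21_D].$$

By means of the cutoffs $\theta_r$, this extends to $f-\bar f$, where $\bar f$ is the mean of $f$ over $D$. The Euclidean Poincaré inequality on $D$ then bounds the last term by $CE\|\nabla f\|^2$. Finally, $\bar f$ may be replaced by $Ef$, since $(Ef-\bar f)^2\le E(f-\bar f)^2$. □

**Theorem 3.2.** *Let $n\ge p$, and let $\delta$ have bounded risk under (1.1). Then $\delta$ is admissible if and only if $\delta=\delta_\pi$ almost everywhere for a prior $\pi$ on $\mathcal P$ whose marginal is recurrent.*

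**Proof.** *Necessity.* Proposition 2.5 and Lemma 2.2 show that $\delta=\delta_m$ for a recurrent extended marginal $m$. It remains to prove that $\tau$ does not charge singular matrices, for then $d\pi=|\Theta|^{-n/2}d\tau$ is the required prior.

Fix a compact convex body $D\subset\mathcal P$. Let $\Theta v=0$ with $\|v\|=1$, and put $S_t=S+tvv^t$ for $S\in D$. Since $v^tS_t^{-1}v\le C/(1+t)$, every compactly supported Lipschitz $f$ satisfies, for almost all $S\in D$,

$$f(S)^2\le C\Big(\int_0^\infty\frac{\|\nabla f(S_t)\|}{1+t}\,dt\Big)^2\le C\int_0^\infty\frac{\|\nabla f(S_t)\|^2}{(1+t)^{1/2}}\,dt.$$

Also $|S_t|^{(n-p-1)/2}\ge c(1+t)^{-1/2}$ and $\operatorname{tr}\Theta S_t\le C\operatorname{tr}\Theta$. Integration over $D$ gives

$$\int\|\nabla f\|^2|S|^{n/2}e^{-\operatorname{tr}\Theta S/2}\,d\nu\ge ce^{-C\operatorname{tr}\Theta}\int_Df^2\,dS.$$

If $\tau$ charged the singular matrices, we would have $\mathcal E_m(f)\ge c\int_Df^2dS$, contrary to recurrence.

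*Sufficiency.* Let $m=m_\pi$ be recurrent. By Lemma 2.2, every point is $K_0$-regular for some $K_0$. Take a nonzero, compactly supported Lipschitz $f\ge0$. Put $g(\Sigma)=E_\Sigma f$ and $\pi'=g^2\pi$. This prior is finite, because $\int g^2d\pi\le\int f^2m\,d\nu$. We claim that

$$\Delta(\pi')\le C\,\mathcal E_m(f), \tag{3.1}$$

with $C$ independent of $f$.

Primes will indicate quantities belonging to $\pi'$, and conditional expectations are taken under $\pi$. Let

$$Z=S^{1/2}\Theta S^{1/2},\qquad a=E[g^2\mid S],\qquad u=E[(g-f)^2(1+\operatorname{tr}Z)\mid S].$$

Then $m'=am$ and $B=E[Z\mid S]$. By Lemma 3.1 and Fubini's theorem, $\int um\,d\nu\le C\mathcal E_m(f)$. By convexity,

$$E[e^{\operatorname{tr}Z/4}\mid S]=e^{\psi(S/2)-\psi(S)}\le e^{pK_0/2},$$

so the posterior second moments of $Z$ are bounded. Now

$$a(B'-B)=2fE[(g-f)(Z-B)\mid S]+E[(g-f)^2(Z-B)\mid S].$$

Since $f\le\sqrt a+\sqrt u$, it follows that $\|B'-B\|\le C(\sqrt{u/a}+u/a)$. With $\rho=\min(\|B'-B\|^2,\|B'-B\|)$, we obtain $a\rho\le Cu$, and therefore

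$$\int\rho\,m'\,d\nu\le C\,\mathcal E_m(f). \tag{3.2}$$

Take $K=2K_0$, with $K'$ as in Lemma 2.1. Then

$$L(\delta_\pi,\delta_{\pi'})=\operatorname{tr}B^{-1}B'-\log|B^{-1}B'|-p\le C\rho+p\log_+\frac1{K'b'}. \tag{3.3}$$

Indeed, on $\{B'\ge I/K'\}$ the middle expression has bounded first and second derivatives in $B'$, and it vanishes to second order at $B$. Elsewhere $\|B'-B\|\ge1/(2K_0)$, and (3.3) follows by bounding the trace and the determinant separately.

At every point that is not $K$-regular for $m'$ we have $\rho\ge c$. Lemma 2.3, applied to $m'$, thus bounds the integral of the last term of (3.3) by $C\int\rho\,m'd\nu$. Together with (2.2) and (3.2), this proves (3.1).

We finish with Blyth's argument [3]. Suppose that $\delta^*$ dominates $\delta$. By strict convexity, $\tilde\delta=(\delta+\delta^*)/2$ has strictly smaller risk than $\delta$ at every $\Sigma$. Take $f_j$ as in the definition of recurrence, so that $g_j=E_\Sigma f_j\to1$. Fatou's lemma and (3.1) give

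$$0<\int\{R(\delta,\Sigma)-R(\tilde\delta,\Sigma)\}\,d\pi\le\liminf_j\Delta(g_j^2\pi)=0,$$

a contradiction. □

## 4. Invariant estimators under closed subgroups

Let $H$ be a closed subgroup of $GL(p,\mathbb R)$ generated by a compact symmetric neighborhood $U$ of its identity. This covers closed groups with finitely many components and finitely generated discrete groups. Denote left Haar measure by $dh$, and the word length with respect to $U$ by $\ell(h)$. The group has *at most quadratic growth* if the measure of $U^r$ is $O(r^2)$. Such a group is unimodular.

We use two results on groups.

**(G1)** (Guivarc'h and Raja [11].) If a closed subgroup of $GL(p,\mathbb R)$ carries a recurrent random walk whose steps generate it, then it has at most quadratic growth.

**(G2)** (Losert [16,17].) A compactly generated, locally compact group of polynomial growth has a maximal compact normal subgroup. The quotient embeds as a closed cocompact subgroup of $N\rtimes Q$, where $N$ is a connected, simply connected nilpotent Lie group and $Q$ is a compact group acting faithfully on $N$.

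**Theorem 4.1.** *Let $n\ge p$, and let $H$ be closed and compactly generated. If some $H$-invariant estimator is admissible under (1.1), then $H$ has at most quadratic growth.*

**Proof.** Take $m$ and $F_j$ from Proposition 2.5. By continuity, $\delta_m$ is invariant. Hence $\log m(h\cdot S)-\log m(S)$ has zero gradient, and $m(h\cdot S)=\chi(h)m(S)$ for a continuous homomorphism $\chi:H\to(0,\infty)$. The eigenvalues of $B$ are constant on orbits. So for every compact $D\subset\mathcal P$, the set $H\cdot D$ lies in some $\mathcal R_K$.

Let $H_0$ be any closed subgroup of $H$. For $G\ge0$,

$$\int_{H_0}\int_DG(h\cdot S)\,d\nu(S)\,\chi(h)\,dh\le C\int_{H\cdot D}G\,m\,d\nu. \tag{4.1}$$

To see this, note that $\chi(h)\le Cm(h\cdot S)$ for $S\in D$. Also, each set $\{h\in H_0:S'\in h\cdot D\}$ lies in a left translate of the compact set $\{h\in H_0:h\cdot D\cap D\ne\emptyset\}$.

Fix a compact ball $D_0\subset\mathcal P$, and let $\varphi_j(h)$ be the $\nu$-average of $F_j$ over $h\cdot D_0$. Then $\varphi_j\to1$ locally uniformly, and (4.1) shows that $\varphi_j\in L^2(H_0,\chi\,dh)$. For $u$ in a compact subset of $H_0$, the Poincaré inequality on a large compact convex body $D$ gives

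$$|\varphi_j(hu)-\varphi_j(h)|^2\le C\int_D\|\nabla F_j\|^2(h\cdot S)\,d\nu(S).$$

By (4.1) and Proposition 2.5, uniformly in such $u$,

$$\|\varphi_j(\cdot\,u)-\varphi_j\|_{L^2(H_0,\chi\,dh)}\to0. \tag{4.2}$$

Right translation by $u$ multiplies the squared norm by $\{\chi(u)\operatorname{mod}(u)\}^{-1}$, where $\operatorname{mod}$ is the modular function of $H_0$. The norms of the $\varphi_j$ stay away from zero, so (4.2) forces $\chi\cdot\operatorname{mod}=1$ on $H_0$. Taking $H_0$ to be the closure of a cyclic subgroup gives $\chi=1$. Taking $H_0=H$ then shows that $H$ is unimodular.

The random walk on $H$ with steps uniform on $U$ therefore has a self-adjoint transition operator $P$ on $L^2(H)$. By (4.2), $\langle\varphi_j,(I-P)\varphi_j\rangle\to0$. For $0<z<1$,

$$\langle1_U,\varphi_j\rangle^2\le\langle1_U,(I-zP)^{-1}1_U\rangle\,\langle\varphi_j,(I-zP)\varphi_j\rangle.$$

If the walk were transient, the first factor on the right would stay bounded as $z\uparrow1$. Letting $z\uparrow1$ and then $j\to\infty$ would give a contradiction. The walk is thus recurrent, and (G1) applies. □

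For the converse we must compare word length with matrix size. Put $\omega(h)=\prod_i(s_i+s_i^{-1})$, where $s_1\ge\dots\ge s_p$ are the singular values of $h$.

**Lemma 4.2.** *If $H$ has at most quadratic growth, then $\int_H\{1+\ell(h)\}^2\omega(h)^{-5/2}\,dh<\infty$.*

**Proof.** *Step 1: $H$ contains a discrete cocompact subgroup $\{h_z:z\in\mathbb Z^d\}\cong\mathbb Z^d$ with $d\le2$.*

Let $M$ be the compact normal subgroup in (G2). The growth degree of $N$ is at least its dimension, so $N=\mathbb R^d$ with $d\le2$. Thus $H/M$ is a closed cocompact group of Euclidean motions.

This group contains $d$ independent translations. The claim is clear unless $d=2$ and the group contains a nontrivial rotation $A_0$, whose center we take as the origin. In that case the commutator of $A_0$ with an orientation-preserving motion $x\mapsto Ax+t$ is translation by $(A_0-I)t$. These vectors span the plane by cocompactness.

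For $d\le1$, any lift to $H$ suffices. For $d=2$, let $h_1,h_2$ lift two independent translations. The normalizer of $M$ in $GL(p,\mathbb R)$ is real algebraic, so it has finitely many components. Its identity component acts on $M$ by inner automorphisms [12]. After taking powers and multiplying by elements of $M$, we may therefore assume that $h_1,h_2$ centralize $M$.

Their commutator lies in $M$, so it is diagonalizable over $\mathbb C$ and commutes with both. On each of its eigenspaces it is a commutator and has determinant one. Hence it has finite order $r$. The elements $h_1^r$ and $h_2$ commute and generate the required subgroup.

*Step 2: $\omega(h_z)\ge c\|z\|^{7/4}$.*

Decompose $\mathbb C^p$ into joint generalized eigenspaces. A change of basis alters $\omega$ by a bounded factor, so we may take these spaces to be orthogonal. On the $i$th space, $h_z$ is a scalar of modulus $e^{X_i(z)}$ times $e^{N_i(z)}$. Here $X_i$ and $N_i$ extend linearly to $\mathbb R^d$, and the $N_i(z)$ are commuting nilpotent matrices. Put $X=(X_i)$ and $N=\bigoplus N_i$. Then $\ker X\cap\ker N=0$, since otherwise infinitely many $h_z$ would lie in a compact set.

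Suppose first that $X=0$, and put $u=e^{N(z)}$. As $\det u=1$, every minor of $u$ is bounded in modulus by $\prod\max(s_i,1)\le\omega(h_z)^{1/2}$. The identity

$$\sum_{l<p}(-t)^l(u-I)^l=\operatorname{adj}\{(1-t)I+tu\}$$

shows that the entries of each $(u-I)^l$ are fixed linear combinations of minors of $u$, including the empty minor. The same is then true of $\log u$. Hence $c\|z\|\le\|N(z)\|\le C\omega(h_z)^{1/2}$.

Suppose next that $X\ne0$. Since $\omega(h_z)\ge e^{\max|X_i(z)|}$, we need only treat large $z$ with $\max|X_i(z)|\le2\log\|z\|$. Then $\ker X$ is a line $\mathbb Rv$, and $z=tv+O(\log\|z\|)$ with $|t|\ge c\|z\|$. Choose $i$ with $N_i(v)\ne0$. Nilpotency gives $\|e^{\pm N_i(z)}\|\ge c\|z\|/(\log\|z\|)^p$. Therefore

$$\omega(h_z)\ge s_1/s_p\ge c\|z\|^2/(\log\|z\|)^{2p}.$$

*Step 3.* By cocompactness, the integral is at most $C\sum_{z\in\mathbb Z^d}(1+\|z\|)^{2-35/8}$, which is finite for $d\le2$. □

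**Theorem 4.3.** *Let $n\ge\max(p,6)$, and let $H$ be closed, compactly generated and of at most quadratic growth. Then there is an admissible $H$-invariant estimator. It can be chosen generalized Bayes with bounded risk.*

**Proof.** We average a suitable prior over $H$. Put $a=(n-1)/2$, $q=n+p$ and

$$w(S)=|S|^{n/2}\,|I+S|^{-q}\int_{\mathbb R^p}e^{-x^tSx/2}\|x\|^{-1/2}\,dx.$$

This is the marginal of a prior on $\mathcal P$. Its measure $\tau$ is obtained by setting $\Theta=xx^t+V$, with $V\sim W_p(2q,I)$ and with $x$ following the measure $\|x\|^{-1/2}dx$.

Let $l(S)$ be the smallest eigenvalue of $S$, with unit eigenvector $e$. For a standard normal vector $\xi$, put $\zeta=\{l(S)\,\xi^tS^{-1}\xi\}^{-1/4}$. Then $\|\xi\|^{-1/2}\le\zeta\le|e^t\xi|^{-1/2}$. The substitution $x=S^{-1/2}\xi$ gives

$$w(S)\asymp|S|^a\,l(S)^{1/4}\,|I+S|^{-q},\qquad B_w=\frac{E[\xi\xi^t\zeta]}{E[\zeta]}+2qS(I+S)^{-1}. \tag{4.3}$$

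So for some $K$ all points are $K$-regular for $w$. In particular, $\|\nabla\log w\|$ is bounded.

Write $w_h(S)=w(h^{-1}\cdot S)$ and $A(h)=\int(ww_h)^{1/2}d\nu$. Let $\Sigma=hh^t$ and $J=I+\Sigma^{-1}$. We have $|I+JS|\le|I+S|\,|I+\Sigma^{-1}S|$, and both $l(S)$ and $l(\Sigma^{-1}S)$ are at most $|JS|^{1/p}$. A change of variables therefore gives

$$A(h)\le C|\Sigma|^{-a/2}|J|^{-a}\int|S|^{a+1/(4p)}|I+S|^{-q/2}\,d\nu=C\omega(h)^{-a}. \tag{4.4}$$

The matrix beta integral converges because $a+1/(4p)$ and $q/2-a-1/(4p)$ both exceed $(p-1)/2$. Since $a\ge5/2$, Lemma 4.2 shows that $\int(1+\ell)^2A\,dh<\infty$.

Define $m=\int_Hw_h\,dh$. The bound on $\nabla\log w$ gives $w(S)w_h(S)\le CA(h)^2$, so $m$ is finite. It is an $H$-invariant marginal, and all points are $K$-regular for it. Thus $\delta_m$ is invariant and has bounded risk. By Theorem 3.2, it remains to prove that $m$ is recurrent.

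Put $\varphi_r(h)=\{1-\log(1+\ell(h))/\log r\}_+$. Quadratic growth gives $\|\varphi_r(\cdot\,u)-\varphi_r\|_2^2\le C/\log r$ for $u\in U$. By unimodularity and the triangle inequality,

$$\|\varphi_r(\cdot\,u)-\varphi_r\|_2^2\le C\ell(u)^2/\log r\qquad(u\in H).$$

Let $f_r=m^{-1}\int\varphi_r(h)w_h\,dh$. These functions increase to $1$, locally uniformly by Dini's theorem. They lie in $L^2(m\nu)$ because $\int w\,d\nu=A(I)<\infty$.

Under the probability measure $w_h(S)\,dh/m(S)$, the gradient $\nabla f_r$ is the covariance of $\varphi_r(h)$ and $\nabla\log w_h$. So $\|\nabla f_r\|^2\le C\operatorname{Var}\varphi_r$. By (4.3), $w_{hu}\asymp w_h$ uniformly for $u\in U$, whence $m\ge cw_h$ for all $h$. Consequently $w_hw_{h'}/m\le C(w_hw_{h'})^{1/2}$, and

$$\mathcal E_m(f_r)\le C\iint\{\varphi_r(hu)-\varphi_r(h)\}^2A(u)\,dh\,du\le\frac C{\log r}\int\ell^2A\,du\to0.\qquad\square$$

We now return to the derived series $\mathcal T^+\supset\mathcal T^{(1)}\supset\mathcal T^{(2)}\supset\cdots$, in which each term is the commutator subgroup of the preceding one. Let $\mathcal D^+$ be the group of positive diagonal matrices.

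**Corollary 4.4.** *Let $n\ge p$.*

1. *If $p\ge3$, every $\mathcal T^{(1)}$-invariant estimator is inadmissible, and so is every $\mathcal D^+$-invariant estimator.*
2. *If $n\ge6$ and $k\ge1$, an admissible $\mathcal T^{(k)}$-invariant estimator exists if and only if $p\le2^{k-1}+1$.*
3. *If $p\ge2$, no $\mathcal T^{(1)}$-invariant estimator is both admissible and minimax.*

**Proof.** The group $\mathcal D^+$ is isomorphic to $\mathbb R^p$. The group $\mathcal T^{(k)}$ consists of the unit lower triangular matrices whose $(i,j)$ entries vanish for $0<i-j<2^{k-1}$. It is simply connected and nilpotent. Its dimension is at most one if $p\le2^{k-1}+1$, and at least three otherwise. Parts 1 and 2 follow from Theorems 4.1 and 4.3.

For part 3, only $p=2$ remains. As in [20], write $S=T_1\operatorname{diag}(t_1,t_2)T_1^t$ and $\Sigma=\Gamma_1\operatorname{diag}(\gamma_1,\gamma_2)\Gamma_1^t$ with $T_1,\Gamma_1\in\mathcal T^{(1)}$. An invariant estimator has the form $T_1G(t_1,t_2)T_1^t$. Its risk is

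$$E\big[G_{11}(\gamma_1^{-1}+t_1^{-1})+G_{22}\gamma_2^{-1}-\log|G|\big]+\log\gamma_1\gamma_2-2,$$

where $t_1/\gamma_1\sim\chi^2_n$ and $t_2/\gamma_2\sim\chi^2_{n-1}$ are independent. The constant-risk minimax estimator $\delta^{JS}$ has $G=\operatorname{diag}(t_i/c_i)$, with $(c_1,c_2)=(n+1,n-1)$.

On $\mathbb R^2$, let $\varphi_r(x)=\{1-\log(1+\|x\|)/\log r\}_+$, and let $\kappa$ be the probability density proportional to $e^{-\|x\|/4}$. Give $(\log\gamma_1,\log\gamma_2)$ the prior density $\varphi_r^2*\kappa$, which tends to $1$. Let $M$ be the resulting marginal density of $(\log t_1,\log t_2)$.

The Bayes rule within the invariant class is $G=\operatorname{diag}[t_i/\{c_i(1+z_i)\}]$, where $z_i=-2c_i^{-1}\partial_i\log M$. The factor $\kappa$ ensures that $|z_i|\le1/2$. Convolution decreases Fisher information, so the excess Bayes risk of $\delta^{JS}$ is

$$\int M\sum_i\{z_i-\log(1+z_i)\}\le4\int\frac{\|\operatorname{grad}M\|^2}M\le16\int\|\operatorname{grad}\varphi_r\|^2\to0.$$

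By Blyth's argument, every invariant minimax estimator equals $\delta^{JS}$ almost everywhere. But $\delta^{JS}$ is inadmissible by Theorem 4.1, since $\mathcal T^+$ is not unimodular. □

## 5. Orthogonally invariant priors

For real $s$, let $\pi_s$ be the prior under which $\Sigma=O\operatorname{diag}(e^{x_i})O^t$, where $O$ is Haar distributed and $x\in\mathbb R^p$ has the possibly improper density $q_s(x)=(1+\|x\|)^{-s}$. The case $s=0$ is the reference prior of Yang and Berger [22],

$$\pi_0(d\Sigma)\propto\frac{d\Sigma}{|\Sigma|\prod_{i<j}(\lambda_i-\lambda_j)},$$

where $\lambda_1>\dots>\lambda_p$ are the eigenvalues of $\Sigma$.

**Theorem 5.1.** *Let $n\ge p$. The estimator $\delta_{\pi_s}$ has bounded risk under (1.1), and it is admissible if and only if $s\ge p-2$. In particular, the Yang–Berger estimator is admissible if and only if $p\le2$.*

**Proof.** Fix $S$, put $y=y(S)$, and let $J(y)=\prod_{i<j}e^{(y_i-y_j)/2}$. By (2.1), the density of $\pi_s$ with respect to $\nu$ is at least $cq_s/J$. Restricting the marginal integral to $S/2\le\Sigma\le2S$ gives

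$$m(S)\ge c\,q_s(y)/J(y). \tag{5.1}$$

For an upper bound, define

$$\tilde m(S)=\int\{1+L(S,\Sigma)\}k(S,\Theta)\,d\pi_s.$$

This function is orthogonally invariant, and $\tilde m(S)\le C\tilde m(S')$ whenever $e^{-2p}S\le S'\le S$. The same inequality therefore holds for all $S'$ in

$$\mathcal Q=\{S':y_i-2i\le y_i(S')\le y_i-2i+1\text{ for all }i\}.$$

By (2.1), $\nu(\mathcal Q)\ge cJ(y)$.

Let $W\sim W_p(n,I)$. If $\Sigma^{1/2}W\Sigma^{1/2}\in\mathcal Q$, then $\|y(\Sigma)-y\|_\infty\le2p+\|y(W)\|$. Hence

$$\int_{\mathcal Q}\tilde m\,d\nu\le Cq_s(y)\,E\big[\{1+L(W,I)\}\{1+\|y(W)\|\}^{p+|s|}\big]\le Cq_s(y).$$

Together with (5.1), this gives $m\asymp\tilde m\asymp q_s/J$. By Jensen's inequality,

$$\operatorname{tr}B-\log|B|-p\le E[L(S,\Sigma)\mid S]\le\tilde m/m\le C.$$

So for some $K$ every point is $K$-regular, and the risk is bounded.

By Theorem 3.2, it remains to decide recurrence. Put $v(r)=(1+r)^{p-1-s}$. For $f=\phi(\|y\|)$, formula (2.1) gives

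$$\mathcal E_m(f)\le C\int_0^\infty\phi'(r)^2v(r)\,dr.$$

If $s\ge p-2$, then $V(r)=\int_0^rv^{-1}$ is unbounded. The functions $\phi_j=\{1-V/V(j)\}_+$ have energy at most $C/V(j)$, so $m$ is recurrent.

If $s<p-2$, then $\int_0^\infty v^{-1}<\infty$. Let $\theta$ range over a compact set, of positive surface measure, of unit vectors with $\theta_1>\dots>\theta_p$. On the rays $y=r\theta$, $r\ge1$, we have $m\,d\nu\ge c\,v(r)\,dr\,d\theta\,dO$. For compactly supported $f$, the Cauchy–Schwarz inequality along each ray yields

$$\iint f\big(O\operatorname{diag}(e^{\theta_i})O^t\big)^2\,d\theta\,dO\le C\,\mathcal E_m(f).$$

Thus $m$ is not recurrent. □

## 6. Concluding remarks

Solvability of $\mathcal T^+$ guarantees an invariant minimax estimator, but admissibility tolerates much less symmetry. For $p\ge3$, passing to the commutator subgroup does not suffice, and no admissible estimator even commutes with separate changes of units in the $p$ variables. By contrast, Theorem 4.3 provides, for $n\ge\max(p,6)$, an admissible estimator that is invariant under rotations and a common change of scale.

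The following problems remain open.

1. The condition $n\ge6$ in Theorem 4.3 is used only to combine (4.4) with Lemma 4.2. We have not settled the converse of Theorem 4.1 for $p\le n\le5$.
2. We do not claim that the estimators of Theorem 4.3 are minimax. Corollary 4.4 shows that, for $p=2$, at most quadratic growth does not guarantee an invariant estimator that is both admissible and minimax. We do not know whether it does for $p\ge3$.
3. Our proofs of inadmissibility are not constructive. An explicit improvement on the Yang–Berger estimator for $p\ge3$ would be of interest.

## References

[1] D. Bakry, F. Barthe, P. Cattiaux, A. Guillin, A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case, Electron. Commun. Probab. 13 (2008) 60–66.

[2] J.O. Berger, C. Srinivasan, Generalized Bayes estimators in multivariate problems, Ann. Statist. 6 (1978) 783–801.

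[3] C.R. Blyth, On minimax statistical decision procedures and their admissibility, Ann. Math. Statist. 22 (1951) 22–42.

[4] L.D. Brown, On the admissibility of invariant estimators of one or more location parameters, Ann. Math. Statist. 37 (1966) 1087–1136.

[5] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855–903.

[6] L.D. Brown, A heuristic method for determining admissibility of estimators—with applications, Ann. Statist. 7 (1979) 960–994.

[7] D.K. Dey, C. Srinivasan, Estimation of a covariance matrix under Stein's loss, Ann. Statist. 13 (1985) 1581–1591.

[8] M.L. Eaton, A statistical diptych: admissible inferences—recurrence of symmetric Markov chains, Ann. Statist. 20 (1992) 1147–1179.

[9] R.H. Farrell, On a necessary and sufficient condition for admissibility of estimators when strictly convex loss is used, Ann. Math. Statist. 39 (1968) 23–28.

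[10] A. Grigor'yan, Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds, Bull. Amer. Math. Soc. 36 (1999) 135–249.

[11] Y. Guivarc'h, C.R.E. Raja, Recurrence and ergodicity of random walks on linear groups and on homogeneous spaces, Ergodic Theory Dynam. Systems 32 (2012) 1313–1349.

[12] K. Iwasawa, On some types of topological groups, Ann. of Math. 50 (1949) 507–558.

[13] W. James, C. Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley Symp. Math. Statist. Probab., vol. 1, 1961, pp. 361–379.

[14] I. Johnstone, Admissibility, difference equations and recurrence in estimating a Poisson mean, Ann. Statist. 12 (1984) 1173–1198.

[15] J. Komlós, A generalization of a problem of Steinhaus, Acta Math. Acad. Sci. Hungar. 18 (1967) 217–229.

[16] V. Losert, On the structure of groups with polynomial growth II, J. London Math. Soc. 63 (2001) 640–654.

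[17] V. Losert, On the structure of groups with polynomial growth III, J. Algebra 554 (2020) 1–40.

[18] C. Stein, A necessary and sufficient condition for admissibility, Ann. Math. Statist. 26 (1955) 518–522.

[19] A. Takemura, An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population, Tsukuba J. Math. 8 (1984) 367–376.

[20] H. Tsukuma, Minimax covariance estimation using commutator subgroup of lower triangular matrices, J. Multivariate Anal. 124 (2014) 333–344.

[21] H. Tsukuma, T. Kubokawa, Minimaxity in estimation of restricted and non-restricted scale parameter matrices, Ann. Inst. Statist. Math. 67 (2015) 261–285.

[22] R. Yang, J.O. Berger, Estimation of a covariance matrix using the reference prior, Ann. Statist. 22 (1994) 1195–1211.
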